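# Parameter Compilation and Randomized Kernelization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Chen's framework of parameter compilation, every decidable problem with a polynomial kernelization lies in a so-called chopped class. Since these classes come with advice, one might expect randomized kernelizations to suffice as well. We show that they do not, unless coNP ⊆ NP/poly. Checking the value of a k × k permanent over 𝔽₃[X] has a randomized kernelization of size polynomial in k. Under this hypothesis, however, it lies in no chopped class and has no deterministic polynomial compression, even with polynomial advice. Under the same hypothesis we determine the gap for integer matrices with k^λ-bit entries: the optimal exponent of k in the size of a compression is 2 with randomness and 2 + λ without. For problems in NP we obtain separations under average-case hypotheses.

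## 1 Introduction

An instance of a problem may be long only because it contains long numbers, and it can then often be shortened by reducing the numbers modulo a random prime. A first example is subset sum on k numbers, which this device shrinks to poly(k) bits [HN10]. There the randomness is dispensable, thanks to a theorem of Frank and Tardos [FT87, EKMR17]. A second example is the problem of checking a claimed value for the permanent of a k × k matrix. A random prime works equally well here, and one may ask if it is again dispensable, at least after an expensive precomputation.

Chen [Che15] introduced a framework in which this question can be posed. A parameterized problem is in his class chopped-𝒞 if, given a short compiled form of the parameter, each instance can be efficiently mapped to a short instance of a language in 𝒞. He observed that a problem in 𝒞 with a polynomial kernelization is in chopped-𝒞. Since advice can replace randomness in decision procedures [Adl78], it is natural to try to extend this observation to randomized kernelizations.

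In this article, we show that the extension fails unless coNP ⊆ NP/poly. That inclusion would collapse the polynomial hierarchy [Yap83], so Chen's own hypothesis suffices. Assuming coNP ⊄ NP/poly, we prove the following.

- Checking a permanent over 𝔽₃[X] has a randomized polynomial kernelization with one-sided error, but is not in chopped-𝒞 for any 𝒞 (Theorems 5 and 8). On instances of length N, no deterministic compression reaches poly(k)·N^{1−ε} bits, even with advice of length polynomial in N.
- The kernelization uses log N + O(1) random bits, and (1 − ε) log N bits do not suffice.
- For integer matrices with k^λ-bit entries, randomized compression reaches O(k² log k) bits but not O(k^{2−ε}). Deterministic compression cannot improve the exponent in the trivial bound O(k^{2+λ}) (Theorem 11).

The lower bounds of the first two items come from a general theorem: for any family of polynomials with polynomially bounded degree, arity and coefficient size, a nontrivial deterministic compression puts the problem of checking values in NP/poly (Theorem 6). All of our problems are languages, with no promise on the input.

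The permanent problems are not believed to be in NP, and inside NP our results are weaker. Minimum circuit size has a randomized polynomial compression, and lies in no chopped class under a conjecture of Rudich (Theorem 15). Linear degeneracy has a randomized polynomial kernelization, and lies in no chopped class under a less standard hypothesis (Proposition 16). We do not obtain a separation inside NP from a worst-case hypothesis.

**Related work.** Randomized kernelizations and compressions were given for odd cycle transversal by Kratsch and Wahlström [KW14] and for the K-cycle problem by Wahlström [Wah13]. Jansen, Roy and Włodarczyk [JRW21] studied the compression of weights. Witteveen, Bottesch and Torenvliet [WBT19] separated several deterministic notions of kernel. We know of no earlier natural problem that separates randomized from deterministic polynomial kernelization under a standard hypothesis.

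The usual OR- and AND-compositions cannot give such a separation, since Drucker [Dru15] showed that they also exclude bounded-error compressions. Fomin and Golovach [FG26] recently showed that their deterministic consequences need only NP ≠ coNP.

Our main lower bound combines two known ideas. The first is the covering argument of Fortnow and Santhanam [FS11], which tolerates a composition that makes guesses [DvM14, Kra12]. The second is due to Lund, Fortnow, Karloff and Nisan [LFKN92]: many claims about permanents can be merged into one with the help of an untrusted polynomial. Dell [Del16] remarked that the tolerance of guesses does not seem to follow from Drucker's proof. Our results show that guesses and bounded error cannot be tolerated together (Remark 13).

## 2 Preliminaries

Strings are binary, logarithms are to base 2, and N denotes the length of the instance under discussion. A *parameterized problem* is a pair (Q, κ), where Q is a language and κ is a polynomial-time map on strings. Numerical parameters are written in unary.

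Let 𝒞 be a class of computable languages. Following [Che15], (Q, κ) is in *chopped-𝒞* if there are a language Q′ ∈ 𝒞, a polynomial p, a polynomial-time function F, and a computable function c of polynomially bounded length such that g(x) = F(c(κ(x)), x) satisfies

x ∈ Q ⇔ g(x) ∈ Q′ and |g(x)| ≤ p(|κ(x)|).

Our lower bounds hold for a more generous notion. A *compression* of Q is a many-one reduction from Q to an arbitrary language, computable in deterministic polynomial time with polynomial advice depending on N. It is *polynomial* if its output length is polynomially bounded in |κ(x)|. Note that if g is a compression, y ∈ Q and g(x) = g(y), then x ∈ Q.

**Proposition 1.** *If κ takes only unary values and (Q, κ) is in chopped-𝒞 for some 𝒞, then (Q, κ) has a polynomial compression.*

*Proof.* On inputs of length N, the map κ takes polynomially many values. The advice lists c on all of them. ∎

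A *randomized compression* is a randomized polynomial-time reduction, without advice, that is correct on each input with probability at least 3/4. Bounds on its output length must hold for all coin tosses. It is *one-sided* if it never errs on members of Q, and it is a *randomized kernelization* if its target language is Q.

Throughout, R is either ℤ or the polynomial ring 𝔽₃[X]. Integers are written in binary and polynomials as lists of coefficients. The *size* ‖a‖ is the bit length of |a| in the first case and 1 + deg a in the second, with ‖0‖ = 0. *Primes* are positive prime numbers or monic irreducible polynomials, respectively. We use three standard facts.

- For all large B there are at least 2^{B/2} primes of size B.
- A nonzero element of size S has at most S prime divisors, each of size at most S.
- Any residues modulo t distinct primes of size B are realized by an element of size at most tB, which can be computed in polynomial time (Chinese remaindering).

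**Lemma 2.** *Given S ≥ 2 in unary, one can choose in polynomial time, using ⌈log S⌉ + 2 random bits, a prime of size O(log S) that divides any fixed nonzero element of size at most S with probability at most 1/4.*

*Proof.* List the first 2^{⌈log S⌉+2} primes in order of size, and pick one uniformly. ∎

Let #φ denote the number of models of a formula φ. We use *Valiant's reduction* [Val79]: from a CNF formula φ, one can compute in polynomial time a matrix over {−1, 0, 1, 2, 3} whose permanent is 4^e·#φ for some integer e ≥ 0.

The class Mod₃P consists of the languages {x : h(x) ≢ 0 mod 3} with h ∈ #P. It is closed under polynomial-time Turing reductions [BG92]. By isolation [VV86] and Adleman's argument, it follows that coNP ⊆ Mod₃P/poly.

## 3 Evaluation problems

### 3.1 Problems

**Definition 3.** A *family* is a sequence f = (f_k) of multivariate polynomials over R whose numbers of variables, total degrees and coefficient sizes are polynomially bounded in k. We define

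EVAL(f) = {(1^k, a, v) : a is a tuple over R and f_k(a) = v},

with parameter 1^k. When f_k is the permanent of a k × k matrix, we write PER(R).

For a fixed family, if the entries of a have size at most L, then ‖f_k(a)‖ ≤ poly(k)·(L + 1).

### 3.2 Randomized kernelization

**Proposition 4.** *PER(R) has a one-sided randomized compression of size O(k² · min(k, log N)) that uses log N + O(1) random bits.*

*Proof.* Let (1^k, A, v) be the input. If N ≥ 2^k, then Ryser's formula computes per A in polynomial time, and we output a fixed instance with the right answer.

Otherwise, choose a prime π by Lemma 2 with S = 3N, and output (1^k, A mod π, v mod π, π). The target language is

M_R = {(1^k, A, v, π) : per A ≡ v mod π}.

Members of PER(R) are always mapped into M_R. For a non-member, per A − v is nonzero. Its size is at most 3N, because each of the k! ≤ 2^N terms of the permanent has size at most N. Hence the error probability is at most 1/4. ∎

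Over 𝔽₃[X], we can return to the problem that we started from.

**Theorem 5.** *PER(𝔽₃[X]) has a one-sided randomized polynomial kernelization that uses log N + O(1) random bits.*

*Proof.* We first note that every language in Mod₃P reduces to PER(𝔽₃[X]). Suppose the language is defined by h ∈ #P. Then h² ∈ #P, and h² is 1 modulo 3 on members and 0 modulo 3 on non-members. The parsimonious Cook–Levin reduction and Valiant's reduction give a matrix with permanent 4^e·h(x)² ≡ h(x)² mod 3. We reduce this matrix modulo 3 and set v = 1.

Next, each coefficient of the permanent of a matrix over 𝔽₃[X] is the residue modulo 3 of a #P function: lift the coefficients of the entries to {0, 1, 2} and expand. So the whole permanent can be computed in polynomial time with a Mod₃P oracle. By closure under Turing reductions, M_R ∈ Mod₃P for R = 𝔽₃[X].

It remains to compose the compression of Proposition 4 with the reduction from M_R to PER(𝔽₃[X]). ∎

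## 4 Chopped classes and certificates

In this section, we show that a deterministic compression of an evaluation problem yields short certificates for its values.

**Theorem 6.** *Let f be a family, p a polynomial, and 0 < ε < 1. If EVAL(f) has a compression of size at most p(k)·N^{1−ε}, then EVAL(f) ∈ NP/poly. In particular, this holds if EVAL(f) is in chopped-𝒞 for some 𝒞.*

We first isolate the covering argument of [FS11].

**Lemma 7.** *Let U ⊆ {0,1}^n, and let γ map U^t to strings of length less than t. There is a set Z of at most n + 1 values of γ such that each element of U occurs in a tuple whose value is in Z.*

*Proof.* Let W be the set of elements not yet covered, and suppose that it is nonempty. Since γ takes fewer than 2^t values, some value z is taken on at least (|W|/2)^t tuples of W^t. If V is the set of entries of these tuples, then |V|^t ≥ (|W|/2)^t. Adding z to Z therefore covers at least half of W. After n + 1 rounds nothing remains. ∎

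*Proof (Theorem 6).* Let g be the compression, and assume that p is nondecreasing. We describe a verifier for instances of a large length n.

Choose a polynomial B = B(n) ≥ n such that ‖f_k(a) − v‖ < B for every well-formed instance (1^k, a, v) of length n. Put t = n^β, where the constant β is fixed below. Let π₁, …, π_t be distinct primes of size B.

For k ≤ n, let U_k be the set of members of EVAL(f) with length n and parameter 1^k. Given members (1^k, a_i, v_i) of U_k for i = 1, …, t, Chinese remaindering gives a tuple a with

a ≡ a_i (mod π_i) for all i,

whose entries have size at most tB. The instance y = (1^k, a, f_k(a)) is in EVAL(f). Its length is at most t·r(n), for a polynomial r that does not depend on β. Fix β so that t^ε > p(n)r(n). Then

|g(y)| ≤ p(n)(t·r(n))^{1−ε} < t.

Apply Lemma 7 to the map that sends the t given members to g(y), and call the resulting set Z_k.

The advice consists of the primes, the sets Z_k, the arities of the f_k for k ≤ n, and the advice of g for all lengths up to t·r(n). On a well-formed input (1^k, a′, v′), the verifier guesses an index i and an instance y = (1^k, a, v) of length at most t·r(n). It accepts if

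g(y) ∈ Z_k, a ≡ a′ (mod π_i), and v ≡ v′ (mod π_i).

Suppose that the input is in U_k. Then it occurs, say at position i, in a tuple whose value is in Z_k. The instance y built from that tuple is accepted, because f_k(a) ≡ f_k(a′) = v′ modulo π_i.

Conversely, suppose that the verifier accepts. Each string in Z_k is the image of a member of EVAL(f), so f_k(a) = v. Hence π_i divides f_k(a′) − v′. This element has size less than B, so it is zero.

The last sentence of the theorem follows from Proposition 1. ∎

Together with Theorem 5, the next theorem gives our main separation.

**Theorem 8.** *Assume coNP ⊄ NP/poly. Let R be ℤ or 𝔽₃[X], and let 0 < ε < 1.*

1. *PER(R) has no compression of size poly(k)·N^{1−ε}.*
2. *PER(R) is not in chopped-𝒞 for any 𝒞.*
3. *PER(R) has no randomized polynomial compression that uses at most (1 − ε) log N random bits.*

*Proof.* If (1) fails, then PER(R) ∈ NP/poly by Theorem 6. For R = ℤ, Valiant's reduction with v = 0 shows that PER(R) is coNP-hard. For R = 𝔽₃[X], the proof of Theorem 5 shows that PER(R) is Mod₃P-hard, and we have coNP ⊆ Mod₃P/poly. In both cases coNP ⊆ NP/poly.

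Claim (2) follows from (1) and Proposition 1.

For (3), list the outputs of the randomized compression over all coin sequences. The list has length poly(k)·N^{1−ε} and determines the answer by majority, contradicting (1). ∎

**Remark 9.** Some non-uniform hypothesis is necessary. Suppose that Mod₃P ⊆ P/poly. By exhaustive search, one can compile 1^k into polynomial-size circuits that decide the outputs of the kernelization of Theorem 5. Trying all O(N) coin sequences then decides the instance, so PER(𝔽₃[X]) is in chopped-PTIME.

The phenomenon persists when the compiler is shown an entire formula. Let WMC be the set of pairs (φ, (w, v)) in which φ is a CNF formula, w assigns an integer weight to each literal, and v is the weighted model count. The latter is the sum, over the models of φ, of the product of the weights of the true literals. The parameter is φ.

**Corollary 10.** *WMC has a one-sided randomized polynomial compression. Unless coNP ⊆ NP/poly, it is not in chopped-𝒞 for any 𝒞.*

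*Proof.* If N ≥ 2^{|φ|}, evaluate the count directly. Otherwise keep φ and reduce w and v modulo a random prime, as in Proposition 4.

For the lower bound, let φ_k be the conjunction of the clauses ¬s_C ∨ C. Here C ranges over the clauses with at most three literals on k variables, and each s_C is a new variable. The weighted count of φ_k, viewed as a polynomial in the weights, defines a family f. Weights in {0, 1} can fix the variables s_C, and so make this count equal to the number of models of any 3CNF formula on the k variables. Thus EVAL(f) is coNP-hard.

If WMC is in chopped-𝒞 via c, then the strings c(φ_k) for k ≤ N serve as advice for a polynomial compression of EVAL(f). Theorem 6 now gives coNP ⊆ NP/poly. ∎

## 5 Relationship to the composition framework

In this section, we compare the lower bound given by an ordinary composition with the one given by a composition that guesses. For the integer permanent, each has the optimal exponent in its own model.

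For λ > 0, let PER_λ be the restriction of PER(ℤ) to matrices whose entries have size at most k^λ.

**Theorem 11.** *Let λ > 0 and 0 < ε < 1.*

1. *PER_λ has a one-sided randomized compression of size O(k² log k). Unless coNP ⊆ NP/poly, it has no randomized compression of size O(k^{2−ε}).*
2. *PER_λ has a compression of size O(k^{2+λ}). Unless coNP ⊆ NP/poly, it has no compression of size O(k^{2+λ−ε}).*

We need to place b² instances in a matrix whose order is linear in b. The arrangement in a square table follows Dell and Marx [DM12]. The proof of the following lemma is deferred to Appendix A.

**Lemma 12.** *Let q ≥ 2 be even, and let X_{ij}, for 1 ≤ i, j ≤ b, be q × q matrices over {−1, 0, 1, 2, 3}. One can compute in polynomial time a matrix M over the same set, of order (4b − 3)q, such that*

per M = 4^{q(b−1)} · Σ_{i,j} per X_{ij}.

We also use Drucker's theorem [Dru15], in the form of [Del16, Theorem 1]. Let δ > 0. Suppose that a randomized polynomial-time algorithm maps any t formulas of length n to a string of length t^{1−δ}·poly(n). Suppose also that, with probability at least 3/4, this string lies in a fixed language exactly when some formula is satisfiable. Then coNP ⊆ NP/poly.

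*Proof (Theorem 11).* An instance with ‖v‖ > k^{1+λ} + k² can be rejected at once. The remaining instances have length O(k^{2+λ}). This gives the upper bound in (2), and Proposition 4 then gives the one in (1).

For the lower bounds, regard every n-bit string as a CNF formula. Valiant's reduction, padded with an identity block, gives for each such φ a matrix X_φ of order q = q(n). We take q to be an even-valued polynomial with q ≥ max(n, 4, 2^{1/λ}). Then

0 ≤ per X_φ ≤ 3^q·q! < 2^{q²},

and per X_φ = 0 exactly when φ is unsatisfiable. For a list of b² formulas, Lemma 12 yields a matrix M of order k = (4b − 3)q with

per M = 4^{q(b−1)}·σ, where 0 ≤ σ < b²·2^{q²}.  (∗)

Moreover, σ = 0 exactly when all the formulas are unsatisfiable.

*Lower bound in (1).* Given t formulas, take b = ⌈√t⌉, repeat formulas to fill the table, and compress (1^k, M, 0). The output has length t^{1−ε/2}·poly(n). Drucker's theorem applies, with the complement of the target language.

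*Lower bound in (2).* Let g be such a compression. After decreasing ε, we may assume that its size is at most k^{2+λ−ε} for large k. Put

b = n^β, B = 2q², h = ⌊k^λ/B⌋, t = h·b².

Choose the constant β so that k^λ ≥ B and k^ε > 64q⁴ for large n. Then

t ≥ (k^λ/2B)·(k/4q)² = k^{2+λ}/(64q⁴) > k^{2+λ−ε}.

For large n there are distinct primes π₁, …, π_h of size B. They are odd and exceed b²·2^{q²}.

Split a tuple of t formulas into h lists of length b², with matrices M₁, …, M_h. Let A be the matrix with entries in [0, π₁⋯π_h) such that A ≡ M_r (mod π_r) for each r. Its entries have size at most hB ≤ k^λ. By (∗), π_r divides per M_r exactly when the r-th list has no satisfiable formula. Hence

π₁⋯π_h divides per A ⇔ all t formulas are unsatisfiable.  (∗∗)

Apply Lemma 7 to the set of unsatisfiable formulas of length n, with the map that sends a tuple to g(1^k, A, per A). The resulting set Z, the primes, and the advice of g form our advice.

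On input φ, the verifier guesses a tuple of t formulas containing φ and computes A. It then guesses a multiple v of π₁⋯π_h of size at most k^{1+λ} + k². It accepts if g(1^k, A, v) ∈ Z.

Every unsatisfiable φ is accepted, by the choice of Z and by (∗∗). If the verifier accepts, then v = per A, so φ is unsatisfiable by (∗∗). Thus coNP ⊆ NP/poly. ∎

**Remark 13.** Take b = 1 above and use one prime per formula. We obtain a procedure that guesses the primes and v, and outputs an instance with parameter q(n). If some formula is satisfiable, then every guess yields a no-instance. Otherwise, some guess yields a yes-instance. This is a co-nondeterministic OR-composition of SAT into the complement of PER(ℤ), of the kind used in [DvM14, Kra12].

By Proposition 4, that problem has a randomized polynomial compression. So a version of Drucker's theorem for co-nondeterministic compositions would prove coNP ⊆ NP/poly outright.

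## 6 Upper and lower bounds for problems in NP

For problems in NP, certificates for yes-instances exist anyway, so the conclusion of Theorem 6 is of no use. In this section, we observe that when yes-instances are rare, a compression gives certificates for many no-instances.

**Lemma 14.** *Let G map {0,1}^T to strings of length less than s, where s + 2 ≤ T, and let G be computed by a circuit of size W. Let Y be a union of fibres of G with |Y| ≤ 2^{T−s−2}. Then some nondeterministic circuit of size poly(W + T) accepts at least half of {0,1}^T and no element of Y.*

*Proof.* Take the set lower bound protocol of Goldwasser and Sipser [GS86], amplify it, and fix its coins. This gives a nondeterministic circuit of the stated size that accepts y if the fibre of y has at least 2^{T−s−1} elements, and rejects y if the fibre has at most 2^{T−s−2} elements. It therefore rejects all of Y. There are fewer than 2^s fibres, so those with fewer than 2^{T−s−1} elements cover less than half of {0,1}^T. ∎

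Let MCSP be the set of pairs (y, 1^k) in which y ∈ {0,1}^{2^n} is the truth table of a circuit with at most k binary gates. The parameter is 1^k.

*Rudich's conjecture* is that no NP/poly-natural property is useful against P/poly; he derived it from the existence of super-bits [Rud97]. We need only the following consequence. There are no δ > 0 and language in NP/poly such that, for all large n, the language contains at least half of the n-variable truth tables and none of circuit size at most 2^{δn}.

The upper bound below is a hashing argument of the kind used in hardness magnification [CJW19].

**Theorem 15.** *MCSP has a one-sided randomized polynomial compression. Under Rudich's conjecture, it has no polynomial compression, and hence is not in chopped-𝒞 for any 𝒞.*

*Proof.* There are at most 2^e candidate circuits, where e = O((k + 1) log(k + n + 2)). If n ≥ k², exhaustive search takes polynomial time.

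Otherwise, read y as an integer and choose e + 1 primes independently by Lemma 2 with S = 2^{n+1}. Output n, k, the primes, and the residues of y. The target language asks whether some candidate has a truth table with these residues. The output has length poly(k), and the error probability is at most 2^e·4^{−(e+1)} ≤ 1/4.

Now let g be a compression of size less than k^a for all k ≥ 2, where a ≥ 2 is an integer. Put T = 2^n, k = ⌊T^{1/(2a)}⌋ and s = k^a ≤ √T. The yes-instances with this n and k form a union of fibres of y ↦ g(y, 1^k). For large n, there are at most 2^e ≤ 2^{T−s−2} of them. Lemma 14 gives a language of the forbidden kind, with δ = 1/(2a). The last claim follows from Proposition 1. ∎

The target language in this proof is not known to be in NP, so we have not obtained a kernelization. Our last example does have one.

Let DEG be the set of d × k integer matrices, with d ≤ k, that have a vanishing d × d minor. The parameter is 1^k. This language is NP-complete [Kha95].

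**Proposition 16.** *DEG has a one-sided randomized polynomial kernelization. Suppose that it has a polynomial compression, as it does if it is in chopped-𝒞 for some 𝒞. Then, for some polynomial L, there are nondeterministic circuits of size poly(d) that accept at least half of the d × 2d matrices with entries in [0, 2^{L(d)}), and accept no member of DEG.*

*Proof.* If N ≥ 2^k, check all minors. Otherwise, choose k + 1 primes independently by Lemma 2 with S = 3N, and output them together with the residues of the matrix. The target language asks whether some d × d minor vanishes modulo all of these primes. There are at most 2^k minors, so the error probability is at most 1/4. The target language is in NP, so it reduces back to DEG.

Suppose that a compression maps d × 2d matrices to fewer than s(d) bits, where s is a polynomial. Put L(d) = s(d) + 3d + 2. By the Schwartz–Zippel lemma, the fraction of the stated matrices that lie in DEG is at most

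4^d·d·2^{−L(d)} ≤ 2^{−s(d)−2}.

Lemma 14 gives the required circuits. ∎

We know of no way to certify general position for most matrices, but the non-existence of such certificates is not a standard hypothesis. It remains open whether coNP ⊄ NP/poly alone separates randomized from deterministic polynomial kernelization inside NP.

## A Proof of Lemma 12

For b = 1, take M = X₁₁. For b ≥ 2, we first build a matrix U that selects one block of rows.

Let l range over ℤ/qℤ. The matrix U has *main rows* r_{i,l} for 1 ≤ i ≤ b, and *auxiliary rows* w_{i,l} for 1 ≤ i < b. The rows r_{i,l} with a fixed i form *block i*. For each (i, l) with i < b, there is a pair of columns with the following entries:

- the rows r_{i,l} and w_{i,l} have (1, 1);
- the rows r_{i+1,l} and w_{i,l−1} have (1, −1);
- all other rows have (0, 0).

Thus U has (2b − 1)q rows and 2(b − 1)q columns. For a set I of q rows, let U_I be the square matrix obtained by deleting them.

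*Claim.* Let I consist of q main rows. Then per U_I = 2^{q(b−1)} if I is a block, and per U_I = 0 otherwise.

To see this, expand per U_I along the column pairs. Each term distributes the rows among the column pairs, two rows to each, and multiplies the resulting 2 × 2 permanents. Two rows (1, 1) give 2, two rows (1, −1) give −2, and one row of each kind gives 0. In a nonzero term, each pair (i, l) is therefore either *left*, receiving r_{i,l} and w_{i,l}, or *right*, receiving r_{i+1,l} and w_{i,l−1}.

The row w_{i,l} must be used exactly once. It is used by (i, l) if that pair is left, and by (i, l + 1) if that pair is right. Hence (i, l) is left exactly when (i, l + 1) is left. So each index i < b is either entirely left and uses block i, or entirely right and uses block i + 1.

A right index cannot be followed by a left one, since they would use the same block. There is consequently an i₀ ∈ {1, …, b} such that the indices below i₀ are left and the others are right. The unused rows are then exactly block i₀. Each i₀ gives one term, and this term equals 2^{q(b−1)} because q is even. The claim follows.

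Let X be the square matrix whose rows and columns are both indexed by the rows of U. It has X_{ij} in the position of blocks i and j, and zeros in all auxiliary rows and columns. Define

$$M=\begin{pmatrix}X&U\\ U^{\mathsf T}&0\end{pmatrix}.$$

Its order is (4b − 3)q. Because of the zero block, Laplace expansion gives

$$\operatorname{per}M=\sum_{|I|=|J|=q}\operatorname{per}U_I\cdot\operatorname{per}U_J\cdot\operatorname{per}X[I,J].$$

The last factor vanishes if I or J contains an auxiliary index. By the claim, the only remaining terms are those in which I and J are blocks, and these sum to 4^{q(b−1)}·Σ_{i,j} per X_{ij}. ∎
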